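\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{\bf Causal Bayesian Optimization under Hidden Confounding\\ via Joint Exogenous Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based Causal Bayesian Optimization (CBO) usually assumes independent exogenous variables, which rules out hidden confounders. We allow the bounded exogenous vector to have an \emph{arbitrary} unknown joint law. The graph is known and has fixed depth $N$, and all endogenous nodes are observed. Each mechanism has bounded kernel norm, is Lipschitz, and increases in its own scalar noise with slope bounded below. For kernels with polylogarithmic information gain, we prove three results. First, sufficiently smooth location--scale mechanisms admit regret $T^{1/2+\delta}$, times a polynomial in the number of nodes, the action dimension and the information gain. For general sufficiently smooth monotone mechanisms we obtain the exponent $8/9+\delta$. Second, without smoothness the best worst-case exponent is $1-\Theta(2^{-N})$, and for $N\ge2$ it is exactly $1-2^{-N}$ when the exogenous law is known. Third, without monotonicity no exponent below one can be guaranteed, even at depth one. The main tool is a density-free rigidity theorem for smooth monotone triangular maps. The guarantees are statistical: the algorithm searches a finite net and is not computationally efficient.
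\end{abstract}

\section{Introduction}

Causal Bayesian Optimization (CBO) chooses interventions sequentially in order to maximize a target variable in a structural causal model (SCM) \cite{aglietti}. Model-based methods learn one mechanism per node, and so avoid the exponential dependence on the number of action variables that black-box optimization incurs \cite{sussex}. Ren, Wang, Chen and Qian \cite{ren} added an encoder that recovers each exogenous variable, which lets the surrogate model use multimodal and non-additive noise. Their analysis needs independent exogenous variables, and they leave unobserved confounders open.

The difficulty is one of identification. Suppose $X_1=U_1$ and $X_2=f(X_1)+U_2$. Replacing $f$ by $f+h$ and $U_2$ by $U_2-h(U_1)$ changes no observation. Thus regression of a node on its parents no longer estimates its mechanism, and the confidence bands behind the usual regret proofs are invalid. A black-box method is immune to this problem but loses the benefit of the graph. We ask whether exogenous recovery can keep that benefit when nothing is known about the dependence.

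\subsection{Approach and Contributions}

We recover the exogenous vector jointly. A candidate model encodes the data collected under one action and decodes them under another. It is rejected if this replay fails to match the data collected under the second action. The surviving mechanisms may be wrong, but their counterfactual predictions at the tested actions are accurate.

Throughout, the exogenous variables are scalar and bounded, their joint law is arbitrary, the graph is known, and all endogenous nodes are observed. In the summary below, mechanisms satisfy the kernel, Lipschitz and monotonicity conditions of Assumption~\ref{as:main} unless stated otherwise, and the information gain is polylogarithmic. The depth $N$ and the regularity bounds are fixed. Upper bounds omit factors polynomial in the number of nodes, the action dimension, the information gain and $\log T$.
\begin{itemize}
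\item Sufficiently smooth location--scale mechanisms, the decomposable class of \cite{ren}, admit regret $T^{1/2+\delta}$. General sufficiently smooth monotone mechanisms admit $T^{8/9+\delta}$. No condition on densities, overlap or instrument strength is needed (Theorem~\ref{thm:smooth}).
\item These bounds rest on a rigidity theorem. A sufficiently smooth monotone triangular map that changes a boundedly supported law by $\varepsilon$ in total variation moves a point by $O(\varepsilon^{1-\delta})$ on average (Theorem~\ref{thm:rigid}).
\item For mechanisms that are only Lipschitz and $N\ge2$, the best worst-case exponent lies between $1-2^{-N}$ and $1-1/(3(2^N+1))$. It equals $1-2^{-N}$ when the exogenous law is known (Theorems~\ref{thm:lip} and~\ref{thm:lower}).
\item If monotonicity is dropped, regret $T^{1-\delta}$ can be forced on three nodes, with any prescribed finite smoothness and a known exogenous law (Theorem~\ref{thm:lower}).
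\end{itemize}

Sections~\ref{sec:background} and~\ref{sec:problem} give the background and the problem. Section~\ref{sec:edl} treats exogenous recovery, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:regret} its regret. The appendices contain the proofs.

\section{Background}\label{sec:background}

\subsection{Structural Causal Model and Intervention}

Let $\mathcal G$ be a directed acyclic graph on $X_1,\dots,X_d$. The reward is $Y=X_d$, and every other node is an ancestor of $Y$. The \emph{level} $\ell(i)$ is the number of edges in a longest directed path ending at $i$, and the depth is $N=\ell(d)\ge1$. A soft intervention is an action $a$ in a compact subset $\A$ of the Euclidean unit ball of $\R^q$. It generates
\begin{equation}\label{eq:scm}
X_i^a=g_i^*(Z_i^a,a,U_i),\qquad Z_i^a=X^a_{\pa(i)},\qquad U=(U_1,\dots,U_d)\sim P.
\end{equation}
A mechanism may use any of the coordinates of $a$. Dependence among the $U_i$ represents hidden common causes \cite{pearl}. These causes are unrestricted, except that they reach node $i$ only through the scalar $U_i$.

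\subsection{Causal Bayesian Optimization}

Aglietti et al.\ \cite{aglietti} allow confounders and use do-calculus to build priors, without a regret bound. Lee and Bareinboim \cite{lee} use a confounded graph to discard intervention sets. Sussex et al.\ \cite{sussex} bound regret by the information gains of the individual nodes, for independent additive noise of known law. Ren et al.\ \cite{ren} give an analogous bound for decomposable mechanisms with independent noise and calibrated encoders. Javidian \cite{javidian} bounds regret in linear Gaussian models. The survey \cite{survey} lists robustness to violated causal assumptions among the open problems. We know of no published bound in terms of node-wise information gains for nonlinear mechanisms and unrestricted $P$.

\subsection{Counterfactual Identifiability}

Nasr-Esfahany et al.\ \cite{bgm} identify confounded bijective mechanisms from instruments or adjustment sets that satisfy variability conditions. Counterfactual maps of monotone SCMs are triangular Knothe--Rosenblatt maps \cite{chen,delara}, whose uniqueness is classical \cite{bogachev}. Dance and Bloem-Reddy \cite{dance} fit counterfactual maps by matching distributions and then impute outcomes, which is close to our replay step. Iteration of monotone maps is also an identification device in econometrics \cite{torgovitsky}. For regret we need a quantitative form of uniqueness that holds uniformly over all laws, including singular ones.

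\section{Problem Statement}\label{sec:problem}

In round $t$ the learner chooses $a_t$. A fresh $U\sim P$ is drawn independently of $a_t$ and of the past, and the learner observes $X^{a_t}$. With $\mu(a)=\E X_d^a$, the regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\A}\mu(a)-\mu(a_t)\Big).
\]
The horizon $T\ge2$ is known. The law $P$ is any probability measure on $[-1,1]^d$, unknown unless stated otherwise. We write $\|\cdot\|$ for the maximum norm, and RKHS for reproducing kernel Hilbert space.

\subsection{Assumptions}

\begin{assumption}\label{as:main}
The learner knows $\mathcal G$, a number $L\ge1$, and a class $\F$ containing $g^*$. Every $g\in\F$ consists of decoders $g_i:\R^{\pa(i)}\times\A\times\R\to\R$ such that:
\begin{enumerate}
\item[(i)] $v_i(z,a,u):=g_i(z,a,u)-u$ has norm at most $L$ in the RKHS of a known kernel $k_i\le1$;
\item[(ii)] $|g_i(z,a,u)-g_i(z',a',u')|\le L(\|z-z'\|+\|a-a'\|_2+|u-u'|)$;
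\item[(iii)] $g_i(z,a,u')-g_i(z,a,u)\ge(u'-u)/L$ whenever $u'\ge u$.
\end{enumerate}
\end{assumption}

\begin{definition}
The class is \emph{$\sigma$-smooth} if every decoder is $C^\sigma$ in $(z,u)$, and its derivatives of orders $1,\dots,\sigma$ have norm at most $L$ as multilinear forms for the maximum norm.
\end{definition}

Let $\gamma_n$ be the maximum information gain \cite{srinivas}: the supremum of $\frac12\log\det(I+\mathbf K)$ over all nodes $i$ and all $n\times n$ Gram matrices $\mathbf K$ of $k_i$. We replace it by $1$ if it is smaller.

The unbounded domain is only a convenience. Call $\chi$ a \emph{saturation} if it is smooth, satisfies $0\le\chi'\le1$, equals the identity on a given interval, and is constant near $\pm\infty$. A model specified on a slightly enlarged box extends globally by saturating the arguments $(z,u)$ of $v_i$ and $k_i$.

\subsection{Decomposable Generation Mechanism}

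\begin{definition}\label{def:dgm}
The class is \emph{decomposable} if there is an interval $\mathcal I\supseteq[-1,1]$ such that, for all $g,g'\in\F$ and all $i,z,a$,
\[
g_i(z,a,u)=f_i(z,a)+s_i(z,a)\,u\quad(u\in\mathcal I),\qquad g_i(z,a,\mathcal I)\supseteq g_i'(z,a,[-1,1]).
\]
It is \emph{additive} if, in addition, $s_i\equiv1$.
\end{definition}

This covers the mechanisms $f_a+f_bf_c(U)$ of \cite{ren} when $f_c(U)$ is bounded, $f_a$ and $f_b$ are uniformly Lipschitz members of an RKHS ball for a kernel $k$, and $f_b$ has one sign and is bounded away from zero. The function $f_c$ need not be monotone. Indeed, rescale $\pm f_c(U)$ and regard it as the exogenous variable, so that $f_b>0$. Then take $g=u+f_a+(f_b-1)\chi(u)$, where $\chi$ is the identity on a large enough $\mathcal I$. A normalization of $(1+k)(1+\chi(u)\chi(u'))$ serves as the kernel, and its information gain is $O(\gamma_n(k)+\log n)$.

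\section{Joint Exogenous Distribution Learning}\label{sec:edl}

\subsection{Exogenous Recovery and Replay}

For $g\in\F$, let $G_a^g:\R^d\to\R^d$ send $u$ to the solution of \eqref{eq:scm} with $g$ in place of $g^*$. Its inverse $H_a^g$ is the \emph{joint encoder}. Fix a reference action $b$ and put $W=X^b$. Define
\[
\widehat U^g=H_b^g(W),\qquad \Phi_a^g=G_a^g\circ H_b^g,\qquad \widehat X^{g,a}=\Phi_a^g(W).
\]
The law of $\widehat U^g$ is the candidate's joint exogenous distribution. If $P$ is known, we instead put $W=\widehat U^g=U$ and $\Phi_a^g=G_a^g$. In both cases $\widehat X^{g^*,a}=X^a$.

The replays of two candidates are related by $S=\Phi_a^g\circ(\Phi_a^{g'})^{-1}$. If both match the data, then $S$ nearly preserves a distribution. Such maps have the following form.

\begin{definition}
Let $K\ge1$. A map $S:\R^d\to\R^d$ is \emph{$K$-triangular} if $S_i(r)$ depends only on $r_i$ and on coordinates of lower level, $S_i$ has slope at least $1/K$ in $r_i$, and $\tau(r):=S(r)-r$ is bounded by $K$ and $K$-Lipschitz. We write $Q=[-K,K]^d$.
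\end{definition}

\subsection{Rigidity of Triangular Maps}

\begin{theorem}\label{thm:rigid}
For every $N$ and $\delta\in(0,1)$ there are integers $\sigma$ and $A$ with the following property. Let $S$ be $K$-triangular and $C^\sigma$, with derivatives of orders $1,\dots,\sigma$ bounded by $K$ for the maximum norm. For every integer $T\ge2$ there is a $T^A$-Lipschitz function $\psi^S:\R^d\to[0,1]$ such that
\begin{equation}\label{eq:rigid}
\|S(r)-r\|\le V\Big(\psi^S(r)-\psi^S(S(r))+\frac1T\Big)\qquad\text{for all }r\in Q.
\end{equation}
Here $V=Cd^{N+1}T^\delta$, and $C$ depends only on $N,\delta,K$.
\end{theorem}

Let $R$ be any random vector in $Q$, and let $\varepsilon$ be the total variation distance between the laws of $R$ and $S(R)$. Taking expectations with $T$ of order $1/\varepsilon$ gives
\[
\E\|S(R)-R\|\le Cd^{N+1}\varepsilon^{1-\delta}.
\]
Moreover, a single test function, chosen without knowing the law, certifies this bound. That makes it usable with finite samples.

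The proof, in Appendix~\ref{app:rigid}, shows that an approximate orbit of $S$ that stays in $Q$ travels a distance of at most $V$ in $T$ steps. It uses a discrete analogue of Khovanskii's Rolle argument \cite{khovanskii} and polynomial approximation in the spirit of Yomdin \cite{yomdin}. The function $\psi^S$ is built like a sub-action in ergodic optimization \cite{clt}.

Without smoothness we use explicit tests, at the price of one square root per level.

\begin{lemma}\label{lem:lip}
Let $S$ be $K$-triangular. Put $\psi_i^S(r)=\int_0^{r_i}\tau_i(r_{-i},y)\,dy$, with $\operatorname{sign}\tau_i$ in place of $\tau_i$ when $i$ is a root. Let $R$ be a random vector in $Q$ and let $\eta\le1$. If $\E\psi_i^S(S(R))-\E\psi_i^S(R)\le K'\eta$ for all $i$, then
\[
\E\max_{i<d}|\tau_i(R)|\le Cd\,\eta^{2^{1-N}},\qquad \E\|\tau(R)\|^2\le Cd^2\eta^{2^{1-N}},
\]
where $C$ depends only on $N,K,K'$.
\end{lemma}

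\section{CBO with Joint Exogenous Distribution Learning}\label{sec:alg}

\subsection{Statistical Model}

The algorithm has a \emph{smooth version}, which uses the test and the integer $A$ of Theorem~\ref{thm:rigid}, and a \emph{Lipschitz version}, which uses the tests of Lemma~\ref{lem:lip} and $A=0$. For a failure probability $\alpha\in(0,1)$, put
\[
T'=T^{2A+1},\qquad \epsilon_0=\sqrt{\gamma_{T'}/T'},\qquad
\Gamma=\big\lceil(d\gamma_{T'}+q)\log(3T)+\log(1/\alpha)\big\rceil .
\]
From now on $C,c_0,c_1$ depend only on $N$ and $L$, and on $\delta$ in the smooth version. Let $\A_0$ be a $1/T$-net of $\A$ of size at most $(3T)^q$. Let $\F_0\subseteq\F$ be a $10L\epsilon_0$-net in the uniform norm with $\log|\F_0|\le C\Gamma$, as provided by Lemma~\ref{lem:width}.

Given a reference action, let $\Psi_a$ consist of $x\mapsto x_d$ and the tests of all the maps $\Phi_a^g\circ(\Phi_a^{g'})^{-1}$ with $g,g'\in\F_0$. Let $W^{(1)},\dots,W^{(n)}$ be a reference sample, and let $X^{(1)},\dots,X^{(n)}$ be observations under $a$. Define
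\[
\mathrm{Disc}(g,a)=\max_{\psi\in\Psi_a}\Big|\frac1n\sum_{k=1}^n\psi\big(\Phi_a^g(W^{(k)})\big)-\frac1n\sum_{k=1}^n\psi(X^{(k)})\Big| .
\]
Indexing tests by pairs of candidates is the minimum-distance idea of Yatracos \cite{yatracos}.

\subsection{Acquisition Function}

Put $\eta=\sqrt{\Gamma/n}$ and $\widehat\mu_g(a)=\frac1n\sum_k\Phi_a^g(W^{(k)})_d$. For the current set $\mathcal V$ of plausible candidates, define
\[
\UCB(a)=\max_{g\in\mathcal V}\widehat\mu_g(a)+c_0\eta,\qquad
\LCB(a)=\min_{g\in\mathcal V}\widehat\mu_g(a)-c_0\eta .
\]
The acquisition function is the width $\UCB-\LCB$, maximized over the actions that may still be optimal.

\subsection{Algorithm}

Algorithm~\ref{alg} works in phases, with the sample size $n$ and the number of tested actions $m$ given in Table~\ref{tab}. If $\mathcal V$ ever becomes empty, it plays arbitrarily.

\begin{algorithm}[ht]
\caption{CBO by joint exogenous replay}\label{alg}
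\begin{algorithmic}
\STATE $\mathcal B\leftarrow\A_0$
\FOR{$p=1,2,4,\dots$, until $T$ rounds have been played}
\STATE Play any $b\in\mathcal B$ for $n$ rounds to obtain the reference sample (if $P$ is known, simulate it)
\STATE $\mathcal V\leftarrow\F_0$
\FOR{$j=1$ {\bfseries to} $m$}
\STATE Play a maximizer $a_j\in\mathcal B$ of $\UCB-\LCB$ for $n$ rounds
\STATE Remove from $\mathcal V$ every $g$ with $\mathrm{Disc}(g,a_j)>c_0\eta$
\ENDFOR
\STATE Remove from $\mathcal B$ every $a$ with $\UCB(a)<\max_{a'\in\mathcal B}\LCB(a')$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Result & Version & $n$ & $m$\\
\midrule
Theorem~\ref{thm:smooth}(a) & smooth & $\Gamma p^2$ & $c_1\Gamma^2$\\
Theorem~\ref{thm:smooth}(b) & smooth & $\Gamma p^6$ & $p^3$\\
Theorem~\ref{thm:lip}(a) & Lipschitz & $\Gamma p^{2^N}$ & $c_1\Gamma^2$\\
Theorem~\ref{thm:lip}(b) & Lipschitz & $\Gamma p^{3\cdot2^N}$ & $p^3$\\
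\bottomrule
\end{tabular}
\caption{Schedules for phase $p$.}\label{tab}
\end{table}

\section{Regret Analysis}\label{sec:regret}

\begin{theorem}[Smooth mechanisms]\label{thm:smooth}
Fix $N$ and $\delta\in(0,1)$, and take $\sigma$ from Theorem~\ref{thm:rigid}. Suppose Assumption~\ref{as:main} holds and $\F$ is $\sigma$-smooth. For every law $P$ on $[-1,1]^d$, Algorithm~\ref{alg} satisfies the following with probability at least $1-\alpha$.
\begin{enumerate}
\item[(a)] If $\F$ is decomposable, or if $P$ is known, then $R_T\le Cd^{N+1}\Gamma^4\,T^{1/2+\delta}$.
\item[(b)] In general, $R_T\le Cd^{N+1}\Gamma\,T^{8/9+\delta}$.
\end{enumerate}
\end{theorem}

For example, suppose the location and scale of each node use an average of squared exponential kernels on pairs of its saturated inputs. Bounded RKHS norm then gives $\sigma$-smoothness with constants independent of the in-degree, and $\Gamma$ is polynomial in $d$, $q$ and $\log(T/\alpha)$. Part (a) gives regret $\mathrm{poly}(d,q,\log(T/\alpha))\,T^{1/2+\delta}$ on graphs of fixed depth and any width. The exponent $1/2$ is already necessary for a bandit with two actions.

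\begin{theorem}[Lipschitz mechanisms]\label{thm:lip}
Suppose only Assumption~\ref{as:main}. For every law $P$ on $[-1,1]^d$, Algorithm~\ref{alg} satisfies the following with probability at least $1-\alpha$.
\begin{enumerate}
\item[(a)] If $\F$ is additive, or if $P$ is known, then $R_T\le Cd\,\Gamma^4\,T^{1-2^{-N}}$.
\item[(b)] In general, with $\bar p=(T/\Gamma)^{1/(3(2^N+1))}$,
\[
R_T\le Cd^2\,\frac{T}{\bar p}\sqrt{\gamma_{\lceil\bar p^2\rceil}+\log T}.
\]
\end{enumerate}
\end{theorem}

Part (b) is sublinear whenever $\gamma_n=O(n^\kappa)$ for some $\kappa<1$. Both theorems are proved in Appendix~\ref{app:regret}. The next result, proved in Appendix~\ref{app:lower}, shows that neither smoothness nor monotonicity can be removed from Theorem~\ref{thm:smooth}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\delta\in(0,1)$. In each case below there are a graph, an action set, a number $L$, kernels with polylogarithmic $\gamma_n$, and a class $\F$, none depending on $T$. For every large $T$ there is a law $P$ such that every algorithm, even one that knows $P$, suffers the stated regret with probability at least $1/2$ for some $g^*\in\F$.
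\begin{enumerate}
\item[(a)] For any $N\ge2$: the graph has depth $N$ and $2N$ nodes, Assumption~\ref{as:main} holds, and $R_T\ge T^{1-2^{-N}-\delta}$.
\item[(b)] For any $\sigma$: the graph has depth one and three nodes, $\F$ is $\sigma$-smooth, Assumption~\ref{as:main} holds except for (iii) at the two roots, and $R_T\ge T^{1-\delta}$.
\end{enumerate}
\end{theorem}

In part (a), the action shifts the root by an undetectable amount of order $T^{-1/2}$. Each level enlarges this counterfactual effect to its square root, while the confounder hides the enlargement from the observed distribution. The reward responds to the enlarged effect only near one unknown action.

\section{Conclusions}

Joint exogenous recovery preserves the benefit of a causal graph of fixed depth under arbitrary dependence among bounded exogenous variables. For smooth decomposable mechanisms the regret exponent stays arbitrarily close to $1/2$. For Lipschitz monotone mechanisms its distance from $1$ decays as $2^{-N}$, and without monotonicity that distance vanishes.

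We have not determined the optimal exponent in Theorem~\ref{thm:smooth}(b), or the best constant in $\Theta(2^{-N})$ for unknown $P$. The lower bounds use purpose-built kernels, an action shared among nodes, and a non-additive reward mechanism, so they leave purely additive classes open. Our constants and the required smoothness grow quickly with $N$ and $1/\delta$. Finding an efficient algorithm is a further open problem.

\appendix

\section{Proofs of Theorem~\ref{thm:rigid} and Lemma~\ref{lem:lip}}\label{app:rigid}

We use two classical results.

\emph{Jackson's theorem} (see \cite{bagby}). A $C^r$ function $f$ on a compact interval or rectangle is within $C\nu^{-r}\|f\|_{C^r}$ of a polynomial of degree at most $\nu$. The constant depends only on $r$ and the domain.

\emph{Cylindrical decomposition of the plane} \cite[Chapters 5 and 11]{bpr}. Given two real polynomials in $(t,y)$ of degree at most $\nu$, the $t$-axis splits into $(2\nu)^{O(1)}$ points and open intervals with the following property. Over each open interval, finitely many disjoint graphs of continuous functions cut the strip into bands, and each polynomial has constant sign, possibly zero, on every graph and every band.

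\subsection{One Node}

In this appendix an interval of indices is a set of consecutive integers, and $\Delta$ is the forward difference.

\begin{lemma}\label{lem:scalar}
For every integer $B\ge1$ and $\delta\in(0,1)$ there are integers $B'\ge B$, $\sigma$ and $D$ with the following property. Let $K\ge1$ and $1\le w\le T$. Let $F:[0,1]\times\R\to\R$ satisfy $\partial_yF\ge1/K$, and let $F(t,y)-y$ have $C^\sigma$ norm at most $K$. Suppose $y_0,\dots,y_w\in[-K,K]$ and
\[
|y_{k+1}-F(k/w,y_k)|\le KT^{-B'}\qquad(0\le k<w).
\]
Then $\{0,\dots,w\}$ splits into at most $CT^\delta$ intervals, on each of which $y_k$ is within $CT^{-B}$ of a polynomial in $k$ of degree at most $D$. Here $C=C(B,\delta,K)$.
\end{lemma}

\begin{proof}
Put
\[
D=\lceil3B/\delta\rceil+1,\qquad \varepsilon=T^{-B-D},\qquad B'=B+D+2,\qquad \nu=\big\lceil T^{\delta/(3c(D+1))}\big\rceil,
\]
where $c$ is the absolute constant in Step 2. Choose $\sigma\ge1+3c(D+1)B'/\delta$, so that $\nu^{1-\sigma}\le T^{-B'}$. None of $B',\sigma,D$ depends on $K$. We may assume that $T$ is large and $w>D$, since otherwise singletons suffice.

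\emph{Step 1: a monotone polynomial recursion.} Let $J=[-(D+1)(K+1),(D+1)(K+1)]$. By Jackson's theorem, choose polynomials $\pi_0,\pi_1$ of degree at most $\nu$ within $CT^{-B'}$ of $F(t,0)$ and $\sqrt{\partial_yF}$ on $[0,1]\times J$. Set
\[
\widetilde F(t,y)=\pi_0(t/w)+\int_0^y\pi_1(t/w,x)^2\,dx .
\]
This polynomial has degree at most $3\nu$ and is nondecreasing in $y$ on all of $\R$. On $[0,w]\times J$ it is within $CT^{-B'}$ of $F(t/w,y)$ and is $C$-Lipschitz in $y$. Define
\[
F_0(t,y)=y,\qquad F_{j+1}(t,y)=\widetilde F(t+j,F_j(t,y)),\qquad \varphi=\sum_{j=0}^D(-1)^{D-j}\binom DjF_j .
\]
For $0\le k\le w-D$ and $|y|\le K+1$, the iterates $F_0(k,y),\dots,F_D(k,y)$ stay in $J$. Hence $\varphi(k,\cdot)$ is $C$-Lipschitz on $[-K-1,K+1]$, and
\begin{equation}\label{eq:diff}
|\Delta^Dy_k-\varphi(k,y_k)|\le CT^{-B'}\le\varepsilon .
\end{equation}

\emph{Step 2: few sign changes.} There are at most $T+1$ values $\varphi(k,y_k)$ with $0\le k\le w-D$. Choose $\vartheta\in[-\varepsilon,\varepsilon]$ at distance at least $\varepsilon/(T+2)$ from all of them. Put
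\[
f_1(t,y)=\varphi(t,y)-\vartheta,\qquad f_2(t,y)=f_1(t+1,\widetilde F(t,y)).
\]
For $k<w-D$, the closed segment between $y_{k+1}$ and $\widetilde F(k,y_k)$ has length at most $C\varepsilon/T^2$. It therefore contains no zero of $f_1(k+1,\cdot)$.

Take a cylindrical decomposition for $f_1,f_2$, whose degrees are at most $(3\nu)^{D+1}$, and let $I$ be one of its open intervals. Since $f_1\not\equiv0$, its zeros over $I$ form continuous graphs $\rho_1<\dots<\rho_s$ with $s\le\deg f_1$. For $t\in I'=I\cap(I-1)$ put
\[
\lambda_j(t)=\widetilde F(t,\rho_j(t))-\rho_j(t+1).
\]
Each $\lambda_j$ has constant sign on $I'$. Indeed, if $f_2$ is nonzero on the graph of $\rho_j$, then $\lambda_j$ never vanishes. Otherwise $f_2$ vanishes on the whole graph. Then $\widetilde F(t,\rho_j(t))$ is a continuous choice of a zero of $f_1(t+1,\cdot)$, so it equals $\rho_{j'}(t+1)$ for a fixed $j'$.

Suppose $k\in I'$, $k<w-D$, and the sequence crosses $\rho_j$ upward, that is, $y_k<\rho_j(k)$ and $y_{k+1}>\rho_j(k+1)$. By the zero-free segment above, $\widetilde F(k,y_k)>\rho_j(k+1)$. Monotonicity then gives $\lambda_j(k)>0$. Likewise, a downward crossing gives $\lambda_j(k)<0$. Crossings alternate in direction, so each $\rho_j$ is crossed at most once within $I$.

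Within $I$, the sign of $f_1(k,y_k)$ can change only at a crossing. Thus it changes at most $C\nu^{c(D+1)}\le CT^{\delta/3}$ times in total, for an absolute constant $c$. By \eqref{eq:diff}, $\{0,\dots,w-D\}$ splits into $CT^{\delta/3}$ intervals, on each of which either $\Delta^Dy\ge-2\varepsilon$ throughout or $\Delta^Dy\le2\varepsilon$ throughout. Make the last $D$ indices singletons.

\emph{Step 3: polynomial pieces.} Take one such interval. After negating $y$ if necessary, $\Delta^Dy\ge-2\varepsilon$ on it. The sequence $z_k=y_k+2\varepsilon\binom kD$ is within $2T^{-B}$ of $y_k$, and $\Delta^{D-1}z$ is nondecreasing and bounded by $C$ on the interval. Split the interval into $C\log T$ parts. On each part we arrange that either $|\Delta^{D-1}z|\le\varepsilon$, or $\Delta^{D-1}z$ has one sign and modulus in $[\lambda,2\lambda]$ for some $\lambda$.

By Newton's forward formula, on any interval of diameter $h$ the sequence $z$ is within $h^{D-1}\max|\Delta^{D-1}z|$ of a polynomial of degree at most $D-2$. On a part of the first kind this error is at most $T^{-B}$.

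On a part of the second kind with $h$ points, we claim that $\lambda h^{D-1}\le C$. This is clear if $h<D$. Otherwise let $h'=\lfloor(h-1)/(D-1)\rfloor$. The $(D-1)$st difference of $z$ with step $h'$, taken at the left endpoint, is bounded by $C$. It is also a sum of $(h')^{D-1}$ values of $\Delta^{D-1}z$ from the part, which proves the claim. Cut the part into at most $M=\lceil T^{\delta/3}\rceil$ intervals of diameter at most $h/M$. On each, the error is at most $CM^{1-D}\le CT^{-B}$.

The total number of intervals is at most $CT^{2\delta/3}\log T\le CT^\delta$.
\end{proof}

\subsection{All Nodes}

\begin{lemma}\label{lem:orbit}
For every $N$ and $\delta\in(0,1)$ there are integers $\sigma,A\ge1$ such that the following holds for $S$ as in Theorem~\ref{thm:rigid}. If $w\le T$, $r^0,\dots,r^w\in Q$ and $\|r^{k+1}-S(r^k)\|\le T^{-A}$ for $k<w$, then $\sum_{k=0}^w\|\tau(r^k)\|\le V=Cd^{N+1}T^\delta$.
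\end{lemma}

\begin{proof}
Let $\delta'=\delta/(N+1)$ and $B_N=1$. For $\ell=N,\dots,0$, let $B_{\ell-1}$ be the integer $B'$ of Lemma~\ref{lem:scalar} for $(B_\ell,\delta')$. Put $A=B_{-1}$, and let $\sigma$ and $D$ be the largest values that occur.

We use the following observation. If $w'\ge D$ and a polynomial $\pi$ of degree at most $D$ is bounded by $C$ on $\{0,1/w',\dots,1\}$, then its coefficients are bounded by a constant. This follows by interpolating at $D+1$ of these points spaced at least $1/(2D)$ apart.

We show by induction on $\ell$ that the indices split into at most $(CdT^{\delta'})^{\ell+1}$ intervals, on each of which every coordinate of level at most $\ell$ is within $CT^{-B_\ell}$ of a polynomial of degree at most $D$. For $\ell=-1$ a single interval suffices.

Take an interval from stage $\ell-1$ and relabel it $\{0,\dots,w'\}$. If $w'<D$, split it into singletons. Otherwise, the coordinates of level below $\ell$ are within $CT^{-B_{\ell-1}}$ of $\pi(k/w')$, where $\pi$ is a vector of polynomials with bounded coefficients. For a node $i$ of level $\ell$, put $F(t,y)=S_i(\pi(t),y)$. By the chain rule, $F$ and the sequence $r_i^k$ satisfy the hypotheses of Lemma~\ref{lem:scalar} with a constant independent of $d$. Apply that lemma and take the common refinement over the nodes of level $\ell$. It has at most $CdT^{\delta'}$ intervals, which completes the induction.

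On a final interval with $w'\ge D$, the observation gives $\|r^{k+1}-r^k\|\le C/w'+C/T$. Also $\|\tau(r^k)\|\le\|r^{k+1}-r^k\|+T^{-A}$. The last point of an interval, and every point of an interval with $w'<D$, contributes at most $K$. So each final interval contributes at most $C$ to the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Define
\[
\psi^S(r)=\sup\ \sum_{k=1}^w\Big(\frac{\|\tau(r^k)\|}{V}-\frac1T-T^A\|r^k-s^k\|\Big),\qquad s^1=r,\quad s^{k+1}=S(r^k),
\]
where the supremum is over $w\ge0$ and $r^1,\dots,r^w\in Q$. The empty sequence gives $\psi^S\ge0$.

Cut any sequence after every $T$ terms, and before every $k\ge2$ with $\|r^k-s^k\|>T^{-A}$. This produces at most $1+w/T+T^A\sum_k\|r^k-s^k\|$ pieces. By Lemma~\ref{lem:orbit}, each contributes at most $1$ to $\sum_k\|\tau(r^k)\|/V$. Hence $\psi^S\le1$.

The function $\psi^S$ is $T^A$-Lipschitz because it is a supremum of such functions. Finally, for $r\in Q$, prepending $r$ to a sequence used for $S(r)$ gives
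\[
\psi^S(r)\ge\|\tau(r)\|/V-1/T+\psi^S(S(r)),
\]
which is \eqref{eq:rigid}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Fix $r\in Q$ and put $t=\tau_i(r)$. If $t>0$, monotonicity of $S_i$ gives $\tau_i(r_{-i},y)\ge r_i+t-y$ for $y\in[r_i,r_i+t]$. If $t<0$, the reverse inequality holds on $[r_i+t,r_i]$. So moving coordinate $i$ from $r_i$ to $r_i+t$ increases $\psi_i^S$ by at least $t^2/2$ at a non-root, and by $|t|$ at a root.

Write $M_\ell=\max_{\ell(j)\le\ell}|\tau_j(R)|$. Moving the remaining coordinates from $R$ to $S(R)$ changes $\psi_i^S$ by at most $CM_{\ell(i)-1}$, and not at all at a root. Therefore $\E M_0\le Cd\eta$, and $\E\tau_i(R)^2\le C(\eta+\E M_{\ell(i)-1})$ at non-roots. Summing over nodes gives
\[
\E M_\ell^2\le Cd(\eta+\E M_{\ell-1})\qquad(\ell\ge1).
\]
By induction and Jensen's inequality, $\E M_\ell^2\le Cd^2\eta^{2^{1-\ell}}$ for $\ell\ge1$, and $\E M_\ell\le Cd\eta^{2^{-\ell}}$ for $\ell\ge0$. Node $d$ is the only node of level $N$, so both claims follow.
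\end{proof}

\section{Proofs of Theorems~\ref{thm:smooth} and~\ref{thm:lip}}\label{app:regret}

\subsection{Preliminaries}

Let $\phi_1,\dots,\phi_n$ be vectors in a Hilbert space with squared norms at most $2$, and put $M_j=I+\sum_{l<j}\phi_l\otimes\phi_l$. Since $x\le2\log(1+x)$ on $[0,2]$, the standard determinant identity (as in \cite{srinivas}) gives
\begin{equation}\label{eq:potential}
\sum_{j=1}^n\|\phi_j\|_{M_j^{-1}}^2\le2\sum_{j=1}^n\log\big(1+\|\phi_j\|_{M_j^{-1}}^2\big)=2\log\det M_{n+1}.
\end{equation}

\begin{lemma}\label{lem:width}
The RKHS of $k_i$ has a subspace $E_i$ of dimension at most $3\gamma_{T'}$ such that every $v$ of norm at most $L$ is uniformly within $4L\epsilon_0$ of its orthogonal projection onto $E_i$. Consequently the net $\F_0$ exists.
\end{lemma}

\begin{proof}
Let $\phi$ be the feature map. For $j=1,\dots,T'$, choose $\phi_j=\phi(x_j)$ so that $\|\phi_j\|^2_{M_j^{-1}}$ is at least half its supremum over $x_j$. Put $M=M_{T'+1}$. By \eqref{eq:potential}, $\sup_x\|\phi(x)\|_{M^{-1}}^2\le8\epsilon_0^2$.

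Let $E_i$ be spanned by the eigenvectors of $M$ with eigenvalue above $2$. Then $2^{\dim E_i}\le\det M\le e^{2\gamma_{T'}}$. The component of $v$ orthogonal to $E_i$ has $M$-norm at most $\sqrt2L$, hence uniform norm at most $4L\epsilon_0$.

The projections have uniform norm at most $L$, so they are covered by $(1+2/\epsilon_0)^{3\gamma_{T'}}\le(3T')^{3\gamma_{T'}}$ balls of radius $L\epsilon_0$. Enlarge the radius to $5L\epsilon_0$, take products over nodes, and keep one member of $\F$ from each product that contains one.
\end{proof}

Write $h_i(z,a,\cdot)$ for the inverse of $g_i(z,a,\cdot)$. By Assumption~\ref{as:main}, both functions move their last argument by at most $L$ and have slope in $[1/L,L]$. Both are $C$-Lipschitz in their arguments and in $g$, for the uniform norm. In the smooth case, implicit differentiation bounds the derivatives of $h_i$ up to order $\sigma$ by $C$. Induction over the levels now gives three facts.
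\begin{itemize}
\item For some $K\le C$, every map $\Phi_a^g\circ(\Phi_a^{g'})^{-1}$ is $K$-triangular and every replay lies in $Q$. In the smooth case these maps satisfy the hypotheses of Theorem~\ref{thm:rigid}. On $Q$, all tests are bounded by $C$ and are $CT^A$-Lipschitz.
\item If $\bar g\in\F_0$ is closest to $g^*$, then $\|\widehat X^{\bar g,a}-X^a\|\le C\epsilon_0$.
\item The mean $\mu$ is $C$-Lipschitz, so restricting to $\A_0$ adds at most $C$ to the regret.
\end{itemize}

\subsection{What a Passed Test Implies}

Conditionally on the past, each block of $n$ observations is i.i.d. The algorithm takes its empirical means from a family of at most $e^{C\Gamma}$ bounded functions that is fixed before the block begins. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all these means are within $C\eta$ of their expectations, in all blocks.

Work on this event and fix a completed phase, so that $n,m\le T$. Expectations below are over a fresh $U$, with the data held fixed. Since $T^A\epsilon_0\le\eta$, replacing $X^a$ by $\widehat X^{\bar g,a}$ changes any test by at most $C\eta$. For $c_0$ large enough, $\bar g$ therefore passes every test, and $\LCB\le\mu\le\UCB$ on $\A_0$.

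If $g$ passes the test at $a$, then $|\E\psi(\widehat X^{g,a})-\E\psi(\widehat X^{\bar g,a})|\le C\eta$ for all $\psi\in\Psi_a$. We can thus apply Theorem~\ref{thm:rigid} or Lemma~\ref{lem:lip} with
\[
R=\widehat X^{\bar g,a},\qquad S=\Phi_a^g\circ(\Phi_a^{\bar g})^{-1},\qquad S(R)=\widehat X^{g,a}.
\]
To state the outcome, define the \emph{local errors}
\[
e_i(g,a)=g_i(Z_i^a,a,\widehat U_i^g)-X_i^a .
\]
They satisfy $|(\widehat X_i^{g,a}-X_i^a)-e_i(g,a)|\le L\max_{k\in\pa(i)}|\widehat X_k^{g,a}-X_k^a|$. By induction over levels, the maxima of $|e_i|$ and of $|\widehat X_i^{g,a}-X_i^a|$ over the nodes of level at most $\ell$ agree up to a factor $C$.

For a random vector $\xi$, put $[\xi]=\E\max_{i<d}|\xi_i|+|\E\xi_d|$. This is a seminorm, and $[\xi]\le2\E\|\xi\|$. For all $g\in\F_0$ and $a\in\A_0$,
\begin{equation}\label{eq:reward}
|\widehat\mu_g(a)-\mu(a)|\le C[e(g,a)]+C\eta .
\end{equation}
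If $g$ passes the test at $a$, we obtain
\begin{align}
\text{smooth version:}\quad&\E\|e(g,a)\|\le CV\eta, &&\E\|e(g,a)\|^2\le CV\eta;\label{eq:passS}\\
\text{Lipschitz version:}\quad&[e(g,a)]\le Cd\eta^{2^{1-N}}, &&\E\|e(g,a)\|^2\le Cd^2\eta^{2^{1-N}}.\label{eq:passL}
\end{align}
The second bound in \eqref{eq:passS} uses $\|e\|\le C$. The bound on $|\E e_d|$ in \eqref{eq:passL} uses the test $x\mapsto x_d$.

\subsection{From Tested to Untested Actions}

Among the candidates in $\mathcal V$ when $a_j$ is chosen, let $g^j$ maximize $|\widehat\mu_g(a_j)-\mu(a_j)|$. Then $g^j$ has passed the tests at $a_1,\dots,a_{j-1}$. Widths only decrease within a phase, and $a_j$ maximizes the width. By \eqref{eq:reward}, at the end of the inner loop,
\begin{equation}\label{eq:width}
\max_{a\in\mathcal B}\big(\UCB(a)-\LCB(a)\big)\le C\min_{j\le m}\,[e(g^j,a_j)]+C\eta .
\end{equation}
The next two lemmas bound this minimum by arguments of eluder type \cite{russo}.

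\begin{lemma}\label{lem:linear}
Let $m=c_1\Gamma^2$, with $c_1$ a sufficiently large integer. Then $\min_j[e(g^j,a_j)]$ is at most $CmV\eta$ in the setting of Theorem~\ref{thm:smooth}(a), and at most $Cmd\eta^{2^{1-N}}$ in the setting of Theorem~\ref{thm:lip}(a).
\end{lemma}

\begin{proof}
If $P$ is known, put $\xi_i^g(a)=e_i(g,a)=v_i(Z_i^a,a,U_i)+U_i-X_i^a$.

Otherwise $\F$ is decomposable, and Definition~\ref{def:dgm} gives $\widehat U_i^g\in\mathcal I$. In this case put
\[
\xi_i^g(a)=s_i(Z_i^b,b)\,e_i(g,a)
=s_i(Z_i^b,b)\big(f_i(Z_i^a,a)-X_i^a\big)+s_i(Z_i^a,a)\big(X_i^b-f_i(Z_i^b,b)\big).
\]
Here $f_i=v_i(\cdot,\cdot,0)$ and $s_i=1+v_i(\cdot,\cdot,1)-v_i(\cdot,\cdot,0)\in[1/L,L]$. So $|\xi_i^g|$ and $|e_i|$ agree up to a factor $L$, and $\xi^g=e$ for an additive class.

In both cases $\xi_i^g$ is a polynomial of degree at most two in $v_i$, whose coefficients are functions of $(a,U)$ that do not depend on $g$. Replacing each $v_i$ by its projection onto $E_i$ changes $\xi^g$ uniformly by at most $C\epsilon_0$. The resulting function $\widetilde\xi^g$ is bounded by $C$ and lies in a fixed linear space of dimension $\kappa\le Cd\gamma_{T'}^2$.

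The $2^m$ subset sums of $\widetilde\xi^{g^1},\dots,\widetilde\xi^{g^m}$ have uniform norm at most $CT$. They can be covered by $(CT^2)^\kappa\le e^{C\Gamma^2}$ sets of diameter $1/T$, where $C$ does not depend on $c_1$. For large $c_1$, two distinct subsets have their sums in the same set. Hence there are $\varsigma_j\in\{-1,0,1\}$, not all zero, such that $\sum_j\varsigma_j\xi^{g^j}$ is uniformly at most $1/T+Cm\epsilon_0\le Cm\eta$.

Let $j$ be the first index with $\varsigma_j\ne0$. Let $\mathsf N$ denote the seminorm $\E\|\cdot\|$ in the smooth version and $[\cdot]$ in the Lipschitz version. Then
\[
\mathsf N\big(\xi^{g^j}(a_j)\big)\le\sum_{l>j}\mathsf N\big(\xi^{g^l}(a_j)\big)+Cm\eta .
\]
Every $g^l$ with $l>j$ has passed the test at $a_j$, so \eqref{eq:passS} or \eqref{eq:passL} finishes the proof.
\end{proof}

For general decoders, the recovered noise enters the kernel nonlinearly and varies with the candidate. We handle this by grouping the candidates separately for each realization of $U$.

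\begin{lemma}\label{lem:general}
Let $m=p^3$, and suppose $\E\|e(g^j,a_l)\|^2\le\zeta$ for all $l<j$. Then
\[
\min_j\E\|e(g^j,a_j)\|\le\frac{Cd}{p}\sqrt{(1+p^3\zeta)\big(\gamma_{p^2}+\log(2p)\big)}.
\]
\end{lemma}

\begin{proof}
Fix a node $i$ and a value of $U$, and write $e_{jl}=e_i(g^j,a_l)$. Sort the indices $j$ into $Cp$ bins of width $1/p$ according to $\widehat U_i^{g^j}\in[-1-2L,1+2L]$. Subdivide the bins into groups of at most $p^2$ indices, using at most $Cp$ groups in total.

Consider a group $J$ whose bin has center $\bar u$. Let $\phi$ be the feature map of $k_i$, and let $D_0=3+3L$. For $j,l\in J$ define
\[
\theta_j=(v_i^j,\,D_0),\qquad \phi_l=\big(\phi(Z_i^{a_l},a_l,\bar u),\,(\bar u-X_i^{a_l})/D_0\big).
\]
Then $\phi_l$ has squared norm at most $2$, and $|\langle\theta_j,\phi_l\rangle-e_{jl}|\le L/p$. Put $M_j=I+\sum_{l\in J,\,l<j}\phi_l\otimes\phi_l$. Since $|J|\le p^2$,
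\[
\|\theta_j\|_{M_j}^2\le C+2\sum_{l<j}e_{jl}^2,\qquad
|e_{jj}|\le L/p+\|\theta_j\|_{M_j}\|\phi_j\|_{M_j^{-1}} .
\]
The extra coordinate increases the log-determinant by at most $\log(1+p^2)$. So \eqref{eq:potential} gives $\sum_{j\in J}\|\phi_j\|^2_{M_j^{-1}}\le C(\gamma_{p^2}+\log(2p))$. Summing over groups and using Cauchy--Schwarz,
\[
\sum_{j\le m}|e_{jj}|\le Lp^2+\Big(Cp^3+2\sum_{l<j\le m}e_{jl}^2\Big)^{1/2}\Big(Cp\big(\gamma_{p^2}+\log(2p)\big)\Big)^{1/2}.
\]
The grouping no longer appears in this inequality. Take expectations, apply Jensen's inequality, sum over $i$, and divide by $m=p^3$.
\end{proof}

\subsection{Summing over Phases}

Combine \eqref{eq:width}, the two lemmas and Table~\ref{tab}. Each completed phase ends with all widths at most $\Lambda/p$, and phase $p$ lasts at most $\Lambda'p^\beta$ rounds, with the following values.
\begin{center}
\begin{tabular}{llll}
\toprule
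Result & $\Lambda$ & $\Lambda'$ & $\beta$\\
\midrule
Theorem~\ref{thm:smooth}(a) & $CV\Gamma^2$ & $C\Gamma^3$ & $2$\\
Theorem~\ref{thm:smooth}(b) & $Cd\sqrt{V\Gamma}$ & $2\Gamma$ & $9$\\
Theorem~\ref{thm:lip}(a) & $Cd\Gamma^2$ & $C\Gamma^3$ & $2^N$\\
Theorem~\ref{thm:lip}(b) & $Cd^2\sqrt{\gamma_{\lceil\bar p^2\rceil}+\log T}$ & $2\Gamma$ & $3(2^N+1)$\\
\bottomrule
\end{tabular}
\end{center}
The last row uses $p\le\bar p$, which holds because $mn\le T$ in a completed phase.

The best action in $\A_0$ is never removed, and every action that survives phase $p$ has mean within $2\Lambda/p$ of it. So a round in phase $p$ costs at most $4\Lambda/p$ relative to that action. This also holds for $p=1$, since rewards are bounded. Splitting the following geometric sum at $p=(T/\Lambda')^{1/\beta}$ gives
\[
R_T\le C+\sum_{p=1,2,4,\dots}\frac{4\Lambda}{p}\min(\Lambda'p^\beta,T)\le C\Lambda\,(\Lambda')^{1/\beta}\,T^{1-1/\beta}.
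\]
Substituting the four rows, with $V=Cd^{N+1}T^\delta$, proves both theorems.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here constants may depend on $N,\sigma,q$, but not on $T$. Let $\A$ be the unit ball of $\R^q$, where $q\ge2$ is chosen at the end. Models are indexed by an integer $t\ge1$ and by $\theta\in\A$, and $\F$ is the set of all of them. Taking $N=1$ in part (b), put
\[
s=\langle\theta,a\rangle,\qquad \omega_\ell=2^{-t2^{N-1-\ell}}\quad(0\le\ell<N),\qquad \rho=\tfrac12\omega_0^{4/(q-1)}.
\]
For horizon $T$ we use the least $t$ with $\omega_0\le1/(8\sqrt T)$. Then $\omega_0\ge cT^{-1/2}$ and $\rho\ge cT^{-2/(q-1)}$.

A complex node stands for two real nodes. Let $\chi$ be a saturation equal to the identity on $[-1,1]$, acting separately on real and imaginary parts.

\subsection{The Models}

\emph{Non-reward nodes in (a).} Let $U_0$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. For $1\le\ell<N$ let $U_\ell=\exp(\mathrm i\omega_\ell U_0/\omega_0)$. Define
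\[
X_0=U_0+\omega_0s,\qquad X_\ell=U_\ell+E_\ell(X_{\ell-1})\,(1-e^{-\mathrm i\omega_\ell s}).
\]
Here $E_1(x)=e^{\mathrm ix/\omega_1}$. For $\ell\ge2$, $E_\ell(z)=\Pi(z)^{1/\omega_\ell}$, where $\Pi$ is the projection onto the closed unit disk and the exponent is an integer.

The map $E_\ell$ is bounded by $1$ and is $C/\omega_\ell$-Lipschitz, while its multiplier has modulus at most $\omega_\ell$. So these additive mechanisms are uniformly Lipschitz. Since $\omega_{\ell-1}=\omega_\ell^2$, induction gives
\begin{equation}\label{eq:slave}
X_\ell=\exp(\mathrm i\omega_\ell X_0/\omega_0)\qquad(1\le\ell<N).
\end{equation}
Thus these nodes reveal nothing beyond $X_0$. Put $\omega=\omega_{N-1}\ge cT^{-2^{-N}}$, $\Theta=\omega U_0/\omega_0$ and $Z=X_{N-1}$.

\emph{Non-reward nodes in (b).} Two roots share one variable $U_0$, uniform on $[-1,1]$. Their decoders are
\[
u-\chi(u)+\cos(\pi u+s)\qquad\text{and}\qquad u-\chi(u)+\sin(\pi u+s).
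\]
Let $Z$ be the resulting complex node, and put $\omega=1$ and $\Theta=\pi U_0$.

In both cases $Z=e^{\mathrm i(\Theta+\omega s)}$, and for large $T$ the density of $\Theta$ modulo $2\pi$ is at least $1/(8\pi)$. In (a) this holds because $\omega/\omega_0\ge2\pi$ and the density of $U_0$ is at least $1/2$ on $[-1/2,1/2]$.

\emph{The reward.} Let $\kappa=1$ in (a) and $\kappa=\sigma+1$ in (b). Fix a bounded, nondecreasing, $\frac12$-Lipschitz function $h$ that vanishes on $(-\infty,0]$ and satisfies $h(x)\ge cx^\kappa$ on $[0,1]$. In (b) choose it to be $C^\sigma$ with bounded derivatives. Put $\vartheta_t=2\sin(\omega(1-\rho)/2)$ and $U_Y=\cos\Theta$, and use the decoder
\[
g_Y(z,a,u)=u-\operatorname{Re}\big(\chi(z)e^{-\mathrm i\omega s}\big)+h\big(\operatorname{Re}\chi(z)-\chi(u)-\vartheta_t\big).
\]
It is uniformly Lipschitz and has slope at least $1/2$ in $u$. In (b), all three decoders are uniformly $\sigma$-smooth. On the data the first two terms cancel, so
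\[
Y=h\big(-2\sin(\omega s/2)\sin(\Theta+\omega s/2)-\vartheta_t\big).
\]
Hence $Y=0$ whenever $|s|\le1-\rho$.

Now let $s=1$. We have $2\sin(\omega/2)-\vartheta_t\ge\omega\rho/2$. The event $-\sin(\Theta+\omega/2)\ge1-\rho/4$ has probability at least $c\sqrt\rho$, and on it the argument of $h$ is at least $\omega\rho/4$. For unit $\theta$, therefore,
\begin{equation}\label{eq:gap}
\max_a\mu(a)\ge c\sqrt\rho\,(\omega\rho)^\kappa .
\end{equation}

\subsection{The Kernels}

Each node uses a normalized kernel of the form $e^{\langle a,a'\rangle}\sum_j\varphi_j(z,u)\varphi_j(z',u')$, where the uniform norms of the $\varphi_j$ decay geometrically. The features are as follows.
\begin{itemize}
\item The root in (a) uses the constant $1$.
\item A node of level $\ell\ge1$ in (a), other than the reward, uses the real and imaginary parts of $\omega_\ell E_\ell$ for each $t\ge1$. These are bounded by $2^{-t}$.
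\item The roots in (b) use $\chi(u)$, $\cos\pi u$ and $\sin\pi u$.
\item The reward uses the two parts of $\chi(z)$, the function $h_\infty$, and the differences $h_t-h_\infty$. Here $h_t=h(\operatorname{Re}\chi(z)-\chi(u)-\vartheta_t)$, and $\vartheta_t$ converges geometrically to its limit $\vartheta_\infty$.
\end{itemize}
In the RKHS of $e^{\langle a,a'\rangle}$, the powers $s^l$ are orthogonal and have squared norm at most $l!$. So the real and imaginary parts of $1$, $s$, $e^{\mathrm ixs}$ and $(1-e^{-\mathrm ixs})/x$ have norm at most $\sqrt e$ for $0<x\le1$. Every $v_i$ is a sum of boundedly many products of such a function with a feature. Thus Assumption~\ref{as:main}(i) holds with $L$ independent of $t$ and $\theta$.

To bound $\gamma_n$, truncate as in \cite{vakili}. Keep the features with $j\le C\log n$ and the monomials in $a$ of degree at most $C\log n$. The retained kernel has rank $O(\log^{q+1}n)$, and the discarded kernel is at most $1/n$ on the diagonal. Hence $\gamma_n=O(\log^{q+2}n)$.

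\subsection{Regret}

It remains to show that the rewarding spherical cap cannot be found, as in lower bounds for ReLU bandits \cite{dong}. Fix an algorithm, and note that $P$ does not depend on $\theta$. Let $\mathbb P_\theta$ be the law of the interaction. Let $\mathbb Q_\theta$ be its law when the reward is always reported as $0$. Let $\mathcal E_\theta$ be the event that $|\langle\theta,a_k\rangle|\le1-\rho$ in all $T$ rounds. The two interactions agree until this condition first fails, so $\mathbb P_\theta(\mathcal E_\theta)=\mathbb Q_\theta(\mathcal E_\theta)$.

In (b), $Z$ is uniform on the circle for every $s$, so $\mathbb Q_\theta=\mathbb Q_0$. In (a), by \eqref{eq:slave}, an observation under $\mathbb Q_\theta$ is a function of $X_0$ that does not depend on $\theta$. The square root of the density of $U_0$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. So in every round the conditional Hellinger affinity between $\mathbb Q_\theta$ and $\mathbb Q_0$ is at least $1-\pi^2\omega_0^2/8$. Integrating out the rounds in reverse order, the total affinity is at least
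\[
(1-\pi^2\omega_0^2/8)^T\ge1-\pi^2/512 .
\]
The total variation distance is therefore at most $\pi/16<1/4$.

Draw $\theta$ uniformly from the unit sphere. A cap of angular radius $x\le\pi/2$ has measure at most $\frac12\sin^{q-1}x$. So for every $a\in\A$,
\[
\Pr\big(|\langle\theta,a\rangle|>1-\rho\big)\le(2\rho)^{(q-1)/2}=\omega_0^2\le\frac1{64T}.
\]
Under $\mathbb Q_0$ the actions do not depend on $\theta$, so some unit $\theta$ has $\mathbb Q_0(\mathcal E_\theta)\ge63/64$. For this $\theta$, $\mathbb P_\theta(\mathcal E_\theta)>1/2$.

On $\mathcal E_\theta$ every played action has mean reward zero. By \eqref{eq:gap},
\[
R_T\ge cT^{1-2^{-N}-3/(q-1)}\ \text{ in (a)},\qquad R_T\ge cT^{1-(2\sigma+3)/(q-1)}\ \text{ in (b)}.
\]
Choosing $q$ large enough, and then $T$ large enough, completes the proof.\qed

\end{document}
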